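# Approximability of Decentralized Control with Noisy Memoryless Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximating the value of a finite-horizon decentralized control problem is NEXP-hard, because the environment can act as the verifier of a multi-prover interactive protocol. We ask whether this hardness survives when the agents merely watch the environment's coin tosses through unreliable sensors. We assume that the joint observations are independent and identically distributed over time, and that each sensor fails independently with a constant probability. The observations may be strongly correlated across agents, and may drive a hidden, controlled state. For a fixed number of agents, we show that the value can then be approximated, to within any inverse polynomial additive error, in quasi-polynomial space. When the observation distribution is part of the input, we determine the exact complexity: the problem is complete for polynomial space with an existentially quantified table of $n^{O(\log n)}$ bits.

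Smaller failure rates give complete problems for larger classes, up to NEXP. For two agents and any fixed memoryless observation distribution, we obtain a dichotomy. Approximation is NEXP-complete if the agents can compute a common nonconstant function of their observations, while these observations do not determine each other. Otherwise it is possible in quasi-polynomial space. The upper bounds use coupling from the past to compress policies.

## 1 Introduction

Optimal planning for a team of agents without communication is NEXP-complete [8]. Rabinovich, Goldman and Rosenschein [18] showed that approximate planning is no easier. Their reduction identifies the agents with the provers of a multi-prover interactive protocol (MIP), and the environment with its verifier. They attribute the difficulty to the way information is divided among the agents, and observe that multi-agent planning ranges between PSPACE and NEXP.

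A verifier, however, is an unusual environment. It prepares its questions carefully and delivers them without error. Often an environment just produces fresh disturbances, such as arrivals or demands, of which each agent gets an imperfect report. Can such an environment still cross-examine the agents? In the language of MIPs, what can be verified when the questions are noisy copies of the verifier's coins?

We answer this question for a fixed number of agents whose observations come from a memoryless source. With a constant rate of noise, additive approximation is complete for a class that lies between the two extremes of [18] (Theorem 3). The problem is not NEXP-hard unless $\mathrm{NEXP}\subseteq \mathrm{SPACE}(n^{O(\log n)})$, and it is not in PSPACE unless $\mathrm{NTIME}(n^{O(\log n)})\subseteq\mathrm{PSPACE}$. For two agents and a fixed source, we also identify the sources that keep the problem NEXP-hard, assuming that the first inclusion fails (Theorem 4). The criterion involves the common information of Gács and Körner [10].

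We know of no earlier upper bound below NEXP for these problems. Planning is known to be easier for jointly observable systems with independent transitions and observations [11], although many relaxations of these assumptions are again NEXP-complete [3]. Liu and Zhang [15] obtain quasi-polynomial algorithms under assumptions that include information sharing and observability. We assume neither.

The closest results concern one-round games. Aaronson, Impagliazzo and Moshkovitz [1] showed that provers who receive *independent* questions are no stronger than a single prover. Their approximation algorithm, like that of Lipton, Markakis and Mehta [14], replaces a strategy by a small sample of its answers. For correlated questions, Barak, Raghavendra and Steurer [6] give an algorithm whose time bound is exponential in the number of possible answers. Here an answer is a whole sequence of actions, so that bound is doubly exponential. Noisy shared randomness has also been studied in communication complexity, where it can be surprisingly useful [7].

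Our upper bound applies sampling repeatedly. A policy can be imitated at one observation sequence by consulting it at a few noisy copies of that sequence. We imitate the imitation, and continue in this way. After logarithmically many steps, the consulted sequences have coalesced, as in the coupling from the past of Propp and Wilson [17]. A single imitation step is a boosting argument, related to [21]. The new ingredient is its combination with coalescence. The matching lower bound assembles standard tools from interactive proofs, with careful accounting of the coins that both provers see.

## 2 Decentralized Markov Decision Processes

We use the model of Bernstein et al. [8]. A Dec_POMDP$_k$ has a state set $\mathcal S$ with a start state $s_0$, action sets $\mathcal A^i$ and observation sets $\Omega_i$ for the agents $i=1,\dots,k$, and a horizon $T$. For a joint action $a$ and a joint observation $o\in\Omega=\prod_i\Omega_i$, it specifies transition probabilities $p(s,a,s')$, observation probabilities $O(s,a,s',o)$ and rewards $r(s,a,s')\in[0,1]$. These are listed explicitly as rational numbers, $T$ is given in unary, and $k\ge2$ is a constant.

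In each epoch the agents act, the state moves, and each agent receives its own component of $o$. A *policy* chooses an agent's actions as a function of that agent's earlier observations. We write $V(\pi)$ for the expected total reward of a joint policy $\pi$, and $V^*$ for its maximum.

**Definition 1.** *An instance of APPROX consists of a Dec_POMDP$_k$, a rational $R$, and an integer $1/\epsilon$ in unary. The task is to distinguish $V^*\ge R$ from $V^*\le R-\epsilon$.*

The input length is denoted by $n$, and $\log$ is to base 2. APPROX is in NEXP, since a joint policy can be guessed and evaluated in exponential time.

### 2.1 Memoryless Sources

**Definition 2.** *A Dec_POMDP has* source $\mu$ *if for all $s,a,o$,*
$$\sum_{s'}p(s,a,s')\,O(s,a,s',o)=\mu(o).$$
*The source is* $\eta$-noisy *if for each agent $i$ there is a distribution $\nu_i$ on $\Omega_i$ such that $\mu(o_i\mid o_{-i})\ge\eta\,\nu_i(o_i)$ for every $o_i$ and every possible observation $o_{-i}$ of the other agents.*

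In other words, the environment draws a fresh $o\sim\mu$ in each epoch, and then moves to a state that may depend arbitrarily on $s$, $a$ and $o$. Any such environment fits the model, by recording $o$ in the next state. The state itself stays hidden and may have a long memory. For example, operators may receive reports of each day's demand while drawing on a shared stock whose level they cannot see.

An $\eta$-noisy source is obtained from *any* joint signal if each sensor, independently with probability $\eta$, reports a failure symbol $\bot$ or a random symbol. We discard observation symbols of probability zero.

For sequences $\mathbf o$ and $\mathbf a$ of $T$ joint observations and actions, define $U(\mathbf o,\mathbf a)$ by
$$T\mu^T(\mathbf o)\,U(\mathbf o,\mathbf a)=\sum_{s_1,\dots,s_T}\Big(\prod_t p(s_{t-1},a_t,s_t)\,O(s_{t-1},a_t,s_t,o_t)\Big)\sum_t r(s_{t-1},a_t,s_t),\tag{1}$$
with $U=0$ when $\mu^T(\mathbf o)=0$. By Definition 2, $U\in[0,1]$, and
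$$V(\pi)=T\cdot \mathbb E_{\mathbf o\sim\mu^T}\,U(\mathbf o,\pi(\mathbf o)).\tag{2}$$
Dynamic programming computes $U$ in polynomial time. The values of (1), over all $\mathbf o$ and $\mathbf a$, have a common denominator of polynomial length.

### 2.2 Polynomial Space with a Table

**Definition 3.** *Let $\ell(n)\ge\log n$ be polynomially bounded and computable in polynomial time. A language $\mathcal L$ is in $\exists_\ell\mathrm{PSPACE}$ if there is a deterministic polynomial-space machine $M$, with read access to a table $f$ of bits indexed by $O(\ell(n))$-bit addresses, such that $w\in\mathcal L$ if and only if $M^f$ accepts $w$ for some $f$. The same definition is used for promise problems.*

The table can hold a computation tableau, and all tables can be enumerated. Hence
$$\mathrm{PSPACE}\cup\mathrm{NTIME}(2^{O(\ell)})\subseteq\exists_\ell\mathrm{PSPACE}\subseteq \mathrm{SPACE}(2^{O(\ell)})\cap\mathrm{NEXP}.$$
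The choice $\ell=\log n$ gives PSPACE, and the union over all polynomials $\ell$ gives NEXP. For $\ell=\log^2n$, the table has $n^{O(\log n)}$ bits.

## 3 Multi-Prover Protocols with Few Common Coins

Fix $\mathcal L\in\exists_\ell\mathrm{PSPACE}$, its machine $M$, and a word $w$ of length $n$. Let $d=\lceil\log n\rceil$, and pad the addresses to $md$ bits, so that $m=O(\ell/\log n)$. Put $D=m2^d$. Let $\mathbb F$ be the field with $q$ elements, where $q$ is a sufficiently large prime of size polynomial in $n$. A *coin* is a uniform element of $\mathbb F$.

Reading each group of $d$ bits as a binary number defines a linear map $\mathrm{addr}:\mathbb F^{md}\to\mathbb F^m$. Every table $f$ has an extension $\hat f:\mathbb F^m\to\mathbb F$, of degree less than $2^d$ in each variable, with $\hat f(\mathrm{addr}(c))=f(c)$ for Boolean $c$.

We use two known tools.

- *Sum-check* [16]. A claim about the sum of a polynomial over $\{0,1\}^j$ reduces, using public coins, to a claim about its value at one point. True claims remain true for an honest prover. If each variable has degree at most $D'$, a false claim is rejected or remains false, except with probability $jD'/q$.
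- *The low-degree test* [19]. Let $q>2m(D+1)$. Suppose that $G:\mathbb F^m\to\mathbb F$ violates
$$G(u)=\sum_{i=1}^{D+1}(-1)^{i+1}\binom{D+1}{i}G(u+iv)\tag{3}$$
for a fraction $\delta\le 1/(2(D+2)^2)$ of all pairs $u,v$. Then $G$ differs from some polynomial of total degree at most $D$ on at most a $2\delta$ fraction of the points. Such polynomials always satisfy (3).

The next lemma gives an interactive PCP in the sense of Kalai and Raz [12]. It is a version of IP = PSPACE [20] with an algebraic oracle, as in [2, 5]. We include the proof because the size of the oracle matters here.

**Lemma 1.** *There is a polynomial-time public-coin verifier who talks to one prover, and then queries an oracle $G:\mathbb F^m\to\mathbb F$ at $Q\le q$ points determined by the conversation. If $M^f$ accepts $w$, an honest prover with $G=\hat f$ always wins. If $w\notin\mathcal L$, every prover wins with probability at most $1/2$, for every $G$.*

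*Proof.* Let $\delta_0=1/(20(D+2)^2)$. The verifier tests (3) at $1/\delta_0$ random pairs. If $G$ violates (3) with probability more than $\delta_0$, it passes with probability at most $1/e$. Otherwise $G$ is $2\delta_0$-close to a polynomial $\hat G$ of total degree at most $D$. The right side of (3), with $v$ random, then gives $\hat G(u)$ at any desired $u$, with error probability at most $2\delta_0(D+1)\le1/10$. The verifier will need two such evaluations, so $Q=O(D^3)$.

Put $\beta(c)=\hat G(\mathrm{addr}(c))$. The verifier draws $t\in\mathbb F^{md}$ and applies sum-check to the claim
$$\sum_{c\in\{0,1\}^{md}}\beta(c)(1-\beta(c))\prod_i(1-c_i+c_it_i)=0 .$$
Unless $\beta$ is Boolean on all addresses, the left side is a nonzero multilinear polynomial in $t$, and vanishes with probability at most $md/q$. This check uses the first evaluation. We may now regard $\beta$ as a table.

We take $M$ to have one tape, with the current address in a fixed region, and to see the addressed bit at every step. It has a unique, absorbing, accepting configuration. Encode configurations by $\lambda=\mathrm{poly}(n)$ bits, so that, given the table bit, each bit of the next configuration depends on $O(1)$ current bits. For each table bit $j$, there is then an efficiently computable polynomial $\mathrm{Step}_j(c,c')$ of degree $O(\lambda)$ that indicates, on Boolean inputs, whether $c'$ follows $c$. With $\beta$ applied to the address part of $c$, define
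$$\rho_0(c,c')=(1-\beta(c))\,\mathrm{Step}_0(c,c')+\beta(c)\,\mathrm{Step}_1(c,c'),$$
$$\rho_{i+1}(c,c')=\sum_{e\in\{0,1\}^\lambda}\rho_i(c,e)\,\rho_i(e,c').$$
Every $\rho_i$ has degree at most $D'=D+O(\lambda)$ in $c$, and likewise in $c'$. Moreover, $M^\beta$ accepts exactly when $\rho_\lambda(c_{\rm start},c_{\rm accept})=1$.

Sum-check reduces a claim about one value of $\rho_{i+1}$ to claims about two values of $\rho_i$. The prover sends the restriction of $\rho_i$ to the line through the two points. The verifier checks the two values, and continues at a random point of the line. The final claim, about $\rho_0$, is checked with the second evaluation.

Completeness is immediate. The errors other than the two evaluations total $O(\lambda^2D'/q)$, which is at most $1/10$ for large $q$. Hence, when $G$ is close to $\hat G$ and $w\notin\mathcal L$, the prover wins with probability at most $3/10$. □

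We now replace the oracle by a second prover, checking one random query as in [9]. A *private* coin is shown only to prover $P_1$, and a *common* coin is shown to both provers.

**Theorem 1.** *$\mathcal L$ has a polynomial-time two-prover protocol that uses polynomially many private coins and $m$ common coins. Prover $P_2$ sees only the common coins, and sends a single field element at the end. If $w\in\mathcal L$, honest provers always win. Otherwise, all provers lose with probability at least $1/(8q)$.*

*Proof.* The protocol has four steps.

1. Using private coins, the verifier runs Lemma 1 with $P_1$, who also supplies the $Q$ oracle answers.
2. A private coin, reduced modulo $Q$, selects a query $u\in\mathbb F^m$. Let $v_0$ be the answer that $P_1$ gave to it.
3. For $j=1,\dots,m$, prover $P_1$ sends a univariate polynomial $g_j$ of degree less than $2^d$. The verifier checks that $g_j(u_j)=v_{j-1}$, tosses a common coin $z_j$, and sets $v_j=g_j(z_j)$.
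4. Each prover announces a field element. The verifier checks that $P_1$ announced $v_m$, and that the two announcements agree.

Honest provers use $g_j=\hat f(z_1,\dots,z_{j-1},\,\cdot\,,u_{j+1},\dots,u_m)$ and announce $\hat f(z)$.

Suppose that $w\notin\mathcal L$, and fix the announcement of $P_2$ as a function of $z$. Let $\mathrm{succ}(u,v)$ be the largest probability with which $P_1$ can pass steps 3 and 4 from $u$ and $v_0=v$.

Run optimal strategies for two values $v\ne v'$ on the same $z$. If both pass, they end with the same $v_m$. At the first round in which their values coincide, two distinct polynomials must agree at the fresh point $z_j$. This has probability at most $m2^d/q\le1/2$. Thus $\mathrm{succ}(u,v)+\mathrm{succ}(u,v')\le3/2$. Let $G(u)$ maximize $\mathrm{succ}(u,\cdot)$. Every other value succeeds with probability at most $3/4$.

Apply Lemma 1 to this $G$. With probability at least $1/2$, either step 1 rejects or some answer differs from $G$. In the latter case, step 2 selects such an answer with probability at least $1/q$, and the provers then lose with probability at least $1/4$. □

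## 4 Coalescence and Short Surrogates

This section shows that noise allows any policy to be replaced by a surrogate with a short description. The surrogate has nearly the same effect as the policy, whatever the other agents do.

**Definition 4.** *Let $(x,y)$ be a random pair in a finite set $X\times Y$. A* resampler *consists of random maps $\varphi:X\to Y$ and $\psi:Y\to X$. For each fixed $x$, the value $\varphi(x)$ is distributed as $y$ given $x$, and symmetrically for $\psi$. The resampler* coalesces in $H$ steps *if, for independent copies of these maps, the image of $\psi_H\varphi_H\cdots\psi_1\varphi_1$ has expected size at most 3.*

For two agents, the *support graph* of $\mu$ is the bipartite graph on $\Omega_1$ and $\Omega_2$ whose edges are the pairs of positive probability.

**Lemma 2.** *Let $x$ be the observation sequence of agent $i$, and $y$ that of all other agents. There is a resampler, whose maps have descriptions of polynomial length, that coalesces in*

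1. *$H=\lceil1/\eta\rceil\lceil\log(2|\Omega|T)\rceil$ steps, if $\mu$ is $\eta$-noisy;*
2. *$H=O(\log (2T))$ steps, if $k=2$ and $\mu$ is fixed and has a connected support graph.*

*Proof.* We apply a separate, independently chosen map in each epoch. Suppose that in a single epoch the $H$-fold composite is nonconstant with probability at most $1/(|\Omega|T)$. Its expected image size is then at most $1+1/T$. Over all epochs, the expected image size is at most $(1+1/T)^T<3$.

In case 1, with probability $\eta$ we let the single-epoch $\psi$ be a constant drawn from $\nu_i$. Otherwise we draw its values from the remaining part of the conditional distributions. Any valid $\varphi$ will do. The composite is nonconstant with probability at most $(1-\eta)^H$, which is small enough.

In case 2, we draw the values at different symbols independently. Root a spanning tree of the support graph at $x_0\in\Omega_i$. With positive probability, $\varphi$ and $\psi$ send every vertex to its parent, and send $x_0$ to one of its children. If this happens in $|\Omega_i|$ consecutive steps, the composite is constant. The probability of a nonconstant composite therefore decays exponentially in $H$. □

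Let $U:X\times Y\times A\times B\to[0,1]$ be a payoff function. A *strategy* is any map $\alpha:X\to A$. A list of strategies stands for their uniform mixture, and $U$ is averaged accordingly. For strategies or lists, put
$$\mathrm{dist}(\alpha,\alpha')=\mathbb E_y\max_{b\in B}\Big|\,\mathbb E\big[U(x,y,\alpha(x),b)-U(x,y,\alpha'(x),b)\ \big|\ y\big]\Big| .$$
This distance satisfies the triangle inequality.

**Theorem 2.** *Suppose that a resampler coalesces in $H\ge1$ steps. Let $0<\kappa\le1/2$ and $N=\max(|A|,2|B|)$, and let $L\ge2\ln(2N)/\kappa^2$ be an integer. For every strategy $\alpha$ there is a list $\bar\alpha$ of $L$ strategies with $\mathrm{dist}(\alpha,\bar\alpha)\le18\kappa H$, specified by*

- *$2HL^2$ maps drawn from the resampler, and*
- *at most $9L(2L^4)^H$ records, each holding two indices, an element of $X$ and an element of $A$.*

*The members of $\bar\alpha$ are evaluated from these data by a recursion of depth $H$, using rules (4)–(6) below.*

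*Proof.* We first construct the list from random maps, then bound its error, and finally count the records.

**The construction —** There are $H$ phases of $L$ rounds each. Round $r$ of phase $h$ defines a strategy $\alpha_{h,r}$, starting from $\alpha_{0,r}=\alpha$. The final list is $\bar\alpha=(\alpha_{H,r})_{r\le L}$. All maps $\varphi_{h,r,l}$ and $\psi_{h,r,l}$, for $l\le L$, are drawn independently.

Fix a phase, omit its index, and let $\gamma$ be the list produced by the preceding phase. Put $C=B\times\{\pm1\}$ and $U(x,y,a,(b,\pm1))=\pm U(x,y,a,b)$. Round $r$ defines, in this order, a distribution $\omega_r(y,\cdot)$ on $C$, a strategy, and an estimated discrepancy:
$$\omega_r(y,c)\ \propto\ \prod_{j<r}\big(1+\kappa\hat\Delta_j(y,c)\big),\tag{4}$$
$$\alpha_r(x)=\arg\max_{a\in A}\ \frac1L\sum_{l}\sum_{c}\omega_r(y_l,c)\,U(x,y_l,a,c),\qquad y_l=\varphi_{r,l}(x),\tag{5}$$
$$\hat\Delta_r(y,c)=\frac1L\sum_l\big[U(x_l,y,\gamma(x_l),c)-U(x_l,y,\alpha_r(x_l),c)\big],\qquad x_l=\psi_{r,l}(y).\tag{6}$$
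Ties in (5) are broken lexicographically. Informally, $\omega_r$ seeks a test that tells the imitation from $\gamma$, and $\alpha_r$ does as well as possible on that test.

**The error is small —** We use the standard consequence of Hoeffding's lemma for sample means. If each of at most $N$ quantities is estimated by the mean of $L$ independent unbiased samples in $[-1,1]$, the expected largest error is at most $\sqrt{2\ln(2N)/L}\le\kappa$.

Let
$$\Delta_r(y,c)=\mathbb E\big[U(x,y,\gamma(x),c)-U(x,y,\alpha_r(x),c)\mid y\big].$$
The maps $\psi_{r,l}$ are independent of $\gamma$ and $\alpha_r$. Hence, for every $y$,
$$\mathbb E\max_c|\hat\Delta_r(y,c)-\Delta_r(y,c)|\le\kappa.\tag{7}$$

Similarly, the maps $\varphi_{r,l}$ are independent of $\omega_r$. So (5) maximizes an estimate of
$$F(x,a)=\mathbb E\Big[\sum_c\omega_r(y,c)U(x,y,a,c)\ \Big|\ x\Big],$$
and $F(x,\alpha_r(x))$ falls short of $\max_aF(x,a)$ by at most $2\kappa$ in expectation. Taking expectations also over $x$ and $y$,
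$$\mathbb E\,\langle\omega_r(y),\Delta_r(y)\rangle=\mathbb E\,[F(x,\gamma(x))-F(x,\alpha_r(x))]\le2\kappa .$$
By (7), it follows that $\mathbb E\,\langle\omega_r(y),\hat\Delta_r(y)\rangle\le3\kappa$.

Rule (4) is the multiplicative weights rule [4]. After $L$ rounds, the total weight at $y$ is at most $N\exp(\kappa\sum_r\langle\omega_r(y),\hat\Delta_r(y)\rangle)$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the weight of $c$ is at least $\exp(\kappa\sum_r\hat\Delta_r(y,c)-\kappa^2L)$. Therefore
$$\max_c\frac1L\sum_r\hat\Delta_r(y,c)\le\frac1L\sum_r\langle\omega_r(y),\hat\Delta_r(y)\rangle+\kappa+\frac{\ln N}{\kappa L}.$$
The last term is at most $\kappa/2$. The distance between $\gamma$ and the new list equals $\mathbb E_y\max_c\frac1L\sum_r\Delta_r(y,c)$. Applying (7) once more, its expectation is at most $\kappa+3\kappa+\frac32\kappa<6\kappa$. Summing over the phases gives $\mathbb E\,\mathrm{dist}(\alpha,\bar\alpha)\le6\kappa H$.

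**Few records are needed —** To evaluate $\alpha_{h,r}(x)$ by (4)–(6), we need only values of other strategies at the points
$$\psi_{h,j,l'}\big(\varphi_{h,r,l}(x)\big),\qquad j<r,\quad l,l'\le L .$$
At such a point we call $\alpha_{h,j}$ and the $L$ strategies of phase $h-1$. This makes at most $2L^4$ calls, and their indices do not depend on $x$ or on the maps.

Start from the $L$ strategies of phase $H$, and cut the recursion after exactly $H$ nested calls. Each call lowers the phase by at most one, so the original $\alpha$ is never consulted before the cut. There are at most $L(2L^4)^H$ paths of calls that reach the cut.

Along a path, the pairs $(h,r)$ strictly decrease in lexicographic order, so the maps $\varphi$ used on it are distinct. The pair $(h,j)$ indexing a map $\psi$ is smaller than the caller's pair and at least the callee's pair, so the maps $\psi$ are distinct as well. Thus the path applies $2H$ independent maps to $x$. By coalescence, as $x$ ranges over all of $X$, the path ends at no more than 3 points in expectation.

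For each path and each of its endpoints, we record the value of the strategy called there. The expected number of records is at most $3L(2L^4)^H$. By Markov's inequality, some choice of the maps keeps both this number and the distance within three times their bounds. □

## 5 Approximate Solutions to Decentralized Control

We can now prove the main result. Completeness refers to polynomial-time many-one reductions.

**Theorem 3.** *Fix $k\ge2$, and restrict APPROX to processes with an $\eta$-noisy source, the source being part of the input.*

1. *For every fixed rational $\eta\in(0,1)$, the problem is complete for $\exists_{\log^2n}\mathrm{PSPACE}$.*
2. *For $\eta=1/(2\lceil\log n\rceil^c)$, with $c$ a fixed positive integer, it is complete for $\exists_{\log^{2+c}n}\mathrm{PSPACE}$.*
3. *For $\eta=n^{-c}$, with $c>0$ fixed, it is NEXP-complete.*

*In each case, it is already hard to distinguish $V^*=1$ from $V^*\le\delta$, for any fixed $\delta\in(0,1)$. In case 1, some joint policy of value at least $V^*-\epsilon$ can be executed in polynomial space from a table of $n^{O(\log n)}$ bits, and such a table can be found in space $n^{O(\log n)}$.*

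*Proof.* We first derive the upper bounds from Theorem 2. We then turn the protocol of Theorem 1 into a Dec_POMDP, and check its size and its value.

**The upper bound —** Case 3 is in NEXP, so consider cases 1 and 2. Let $\pi$ be an optimal joint policy. For each agent $i\ge2$, apply Theorem 2 to $\pi_i$ and the payoff $U$ of (1). Here $x$ and $y$ are as in Lemma 2, $A$ is the set of action sequences of agent $i$, and $B$ is the set of joint action sequences of the others. Take $H$ from Lemma 2 and $\kappa=\epsilon/(100kHT)$. Then $L$ can be taken polynomial in $n$, and the resulting lists $\bar\alpha_2,\dots,\bar\alpha_k$ are described by
$$2^{O(H\log n)}=2^{O(\log^2n/\eta)}$$
bits. These descriptions form the table.

Formula (2) extends $V$ to arbitrary strategies and lists. The other agents' actions depend only on $y$ and on their choices from their lists. So, whatever they use, exchanging $\pi_i$ and $\bar\alpha_i$ changes $V$ by at most $\xi=18\kappa HT$.

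The surrogates need not be policies, because their early actions may depend on later observations. We repair this by taking best replies. For $i=1,\dots,k$ in turn, let $\pi'_i$ be a best *policy* against
$$\pi'_1,\dots,\pi'_{i-1},\ \bar\alpha_{i+1},\dots,\bar\alpha_k .$$
Introducing the surrogates loses at most $(k-1)\xi$. The first best reply loses nothing, since $\pi_1$ is a candidate. Each later one loses at most $\xi$, since $\pi_i$ is a candidate. Therefore
$$V(\pi')\ge V^*-2(k-1)\xi>V^*-\epsilon/2 .$$

The machine computes $V(\pi')$ from the table, and accepts if it exceeds $R-\epsilon$. Missing or malformed entries are given default values. Every table thus defines a genuine joint policy, and no table causes acceptance when $V^*\le R-\epsilon$.

It remains to check the space. The recursion of Theorem 2 has depth $H$. Each level enumerates $A$ and $C$, and keeps polynomially many values returned by its calls. For a fixed $\mathbf o$, the numbers $U(\mathbf o,\mathbf a)$ have a common denominator of polynomial length. Hence the sums and products in (4)–(6) can be computed exactly in polynomial space.

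A best reply is computed by backward induction over the agent's own histories, to depth $T$, with ties broken lexicographically. At a leaf we sum (1) over the other agents' observation sequences, evaluating their strategies as needed. The $k$ best replies are nested only $k$ deep. The whole computation therefore takes polynomial space. Enumerating all tables and keeping the best proves the last assertion of the theorem.

**The construction of a Dec_POMDP$_2$ —** Let $\mathcal L$, $w$, $m$ and $\mathbb F$ be as in Section 3, and write $n=|w|$ from now on. Agents beyond the second are given one action and one observation.

The source draws a uniform pair $(u,z)\in\mathbb F^2$. The sensor of agent 1 shows $(u,z)$, and the sensor of agent 2 shows $z$. Each independently shows $\bot$ instead, with probability $\eta$. This source is $\eta$-noisy. The actions of both agents are the elements of $\mathbb F$.

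The process consists of a sequence of *trials*. Each trial runs the protocol of Theorem 1 on a fixed schedule, with agent $i$ as $P_i$.

- Each field element sent by $P_1$ takes one epoch. The two final announcements share an epoch, in which the environment compares them.
- A common coin takes one epoch, and is the value $z$ of that epoch.
- A private coin takes a block of $\lceil\log(2C_0)/(1-\eta)\rceil$ epochs, where $C_0$ is the number of private coins. It is the first value $u$ that agent 1 sees in the block.

A trial is *clean* if agent 1 sees some $u$ in every block, and both sensors work in all $m$ epochs of the common coins. This has probability at least $\frac12(1-\eta)^{2m}$.

The environment cannot store the conversation, so it uses fingerprints, following Lipton [13]. Let $\tau$ be the sequence of all coins and all messages of $P_1$. Apart from the comparison of the announcements, the verifier's checks form a polynomial-time predicate of $\tau$. The Cook–Levin construction gives $J$ constraints on a string $\zeta\in\mathbb F^K$ that begins with $\tau$, where $J$ and $K$ are polynomial in $n$. Each constraint involves at most three entries, and $\tau$ passes exactly when some extension $\zeta$ satisfies all of them.

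After the announcements, agent 1 sends the rest of $\zeta$, followed by $J$ copies of the whole of $\zeta$. In the $j$th copy, the environment stores the three relevant entries and tests constraint $j$.

At the start of the trial, the environment also draws a secret uniform element $\chi$ of a prime field whose size lies between $2\max(q,K)$ and $4\max(q,K)$. By Horner's rule, it computes the fingerprint $\sum_j\zeta_j\chi^{K-j}$ of the original string and of each copy as they arrive.

A trial *rejects* if it is clean and either the announcements differ, a constraint test fails, or some copy has the wrong fingerprint. There are $\lceil32qn(1-\eta)^{-2m}\rceil$ trials. The only reward is paid in the last epoch: it is 1 if no trial has rejected, and 0 otherwise.

**The reduction is polynomial —** A state holds a clock, the latest observation, and a constant number of field elements and flags. So the process can be written down in time polynomial in $n$ and $(1-\eta)^{-m}$.

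In case 1 we have $m=O(\log n)$. In case 2 we have $m=O(\log^{1+c}n)$, and we use $\eta=1/(2\lceil\log n\rceil^c)$. In both cases $(1-\eta)^{-m}$ is polynomial. The instance is at least as long as $w$, so it also meets the noise requirement for its own length.

In case 3, any language in NEXP has a polynomial $m$. We use $\eta=1/(2m)$, and pad the instance with unreachable states until its length $n'$ satisfies $(n')^{-c}\le\eta$.

**The decision problem —** If $w\in\mathcal L$, agents who follow the honest provers and copy $\zeta$ faithfully pass every clean trial. Hence $V^*=1$.

Suppose that $w\notin\mathcal L$, and fix a joint policy and a trial. Condition on the earlier trials, on a clean pattern of failures in this trial, and on all its values $u$ and $z$ that are not used as coins. The coins remain uniform and independent. Agent 2 sees only the common ones, and each message of agent 1 depends only on the coins already tossed. By Theorem 1, with probability at least $1/(8q)$, either the announcements differ or $\tau$ fails.

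If $\tau$ fails, the original string $\zeta$ violates some constraint $j$. The $j$th copy then either fails its test or differs from $\zeta$. The secret $\chi$ is independent of all observations, and hence of all actions. A differing copy therefore has the wrong fingerprint with probability at least $1/2$.

Thus each trial rejects with probability at least $(1-\eta)^{2m}/(32q)$, whatever happened before it. This gives $V^*\le e^{-n}$, which is below $\delta$ for all but finitely many words. □

We turn to the case in which the source is fixed in advance. Its support graph is disconnected exactly when the two agents can compute a common nonconstant function of their observations. It is a perfect matching exactly when their observations determine each other.

**Theorem 4.** *Fix a rational source $\mu$ for two agents, and restrict APPROX to processes with this source.*

1. *If the support graph is connected, the problem is in $\exists_{\log^2n}\mathrm{PSPACE}$.*
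2. *If it is a perfect matching, the problem is in PSPACE.*
3. *In all other cases, the problem is NEXP-complete.*

*Proof.* For part 1, the upper bound above applies with the second case of Lemma 2. In part 2, both agents know the joint history, so backward induction over joint actions computes $V^*$ in polynomial space.

For part 3, we change only the way in which a trial obtains its coins. Fix a component of the support graph. After possibly exchanging the agents, some $y^*\in\Omega_2$ has at least two neighbors; let $x^*$ be one of them. Every coin now takes a block of $B_0$ epochs.

- A common coin is the number, modulo $q$, of observations in the block that lie in the fixed component. Both agents can compute it.
- A private coin is the number, modulo $q$, of times that agent 1 sees $x^*$.

The environment computes each coin with a counter, and every trial is clean.

Consider a sum of $t$ independent Bernoulli variables with a fixed parameter $\theta\in(0,1)$. Modulo $q$, its nontrivial Fourier coefficients have modulus $|1-\theta+\theta e^{2\pi ij/q}|^t\le e^{-\Omega(t/q^2)}$. So it is within $qe^{-\Omega(t/q^2)}$ of uniform in total variation. This applies directly to a common coin.

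For a private coin, condition on the observations of agent 2 in the block. Except with probability $e^{-\Omega(B_0)}$, they include $\Omega(B_0)$ occurrences of $y^*$. These contribute independent Bernoulli terms with parameter $\mu(x^*\mid y^*)\in(0,1)$. The coin is therefore nearly uniform and nearly independent of those observations.

For a suitable polynomial $B_0$, the coins and blocks of a trial are consequently within total variation $1/(16q)$ of the following experiment. Draw independent uniform coins, and an independent random seed for each block. Generate each block from its coin and its seed, with agent 2's part of a private block depending on the seed alone.

Once the seeds and all other observations are fixed, Theorem 1 applies to this experiment. In the real trial, the protocol therefore fails with probability at least $1/(16q)$, and the environment rejects with probability at least $1/(32q)$. For any language in NEXP, $32qn$ trials give a process of polynomial size, with $V^*=1$ on members and $V^*\le e^{-n}$ on non-members. □

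## 6 Conclusions

The non-approximability of decentralized control depends on the environment's ability to give the agents exactly shared information. When the observations come from a memoryless source with a constant rate of noise, a fixed number of agents can plan near-optimally in quasi-polynomial space, although their policy trees have exponential size. The two logarithms in the exponent have matching explanations. In the upper bound, $O(\log n)$ resampling steps each cost a polynomial factor. In the lower bound, $O(\log n)$ common coins, of $O(\log n)$ bits each, survive the noise with inverse polynomial probability.

Both assumptions on the observations matter. An environment that may repeat a message can deliver it through a failing sensor, and Theorem 4 shows that a memoryless source without noise can be NEXP-hard. Our upper bounds also concern additive error. They give a constant relative error, as considered in [18], only when the optimal value is at least inverse polynomial.

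The lower bound of Theorem 3 uses observation alphabets that grow with the input. For a single fixed connected source, such as a fair coin seen through two binary symmetric channels, we do not know whether the bound of Theorem 4 can be improved to PSPACE. It also remains open which sources with memory admit fast coalescence. Theorem 2 makes no assumption of independence over time, and would apply to them directly.
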